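\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\bc}{\mathbf c}
\newcommand{\bd}{\mathbf d}\newcommand{\be}{\mathbf e}\newcommand{\bff}{\mathbf f}
\newcommand{\bg}{\mathbf g}\newcommand{\bm}{\mathbf m}\newcommand{\bp}{\mathbf p}
\newcommand{\br}{\mathbf r}\newcommand{\bv}{\mathbf v}\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}\newcommand{\bP}{\mathbf P}
\newcommand{\bxi}{\boldsymbol\xi}\newcommand{\bell}{\boldsymbol\ell}
\newcommand{\one}{\mathbf 1}\newcommand{\zero}{\mathbf 0}
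\newcommand{\nex}{\mathrm{NE}_x}

\title{Zero-Sum Fictitious Play Can Converge\\ to an Uncomputable Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a zero-sum game with integer payoffs, the equilibria form a rational
polytope, and fictitious play approaches this polytope. We ask which
numbers can appear in the limit when the process selects a single
equilibrium. We construct one integer game, and a rational segment of its
equilibria, such that the points of the segment learned from rational priors
are exactly the limits of computable sequences. Some of these points encode
the halting problem. In the same game, deciding whether fictitious play
converges to a point is $\Pi^0_3$-complete. The trajectories involved never
meet a tie, and their duality gap after $k$ steps is $O(k^{-1/2})$. The
game has no strictly dominated action, and every equilibrium strategy of the
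row player is fully mixed. Thus, when the positive-measure hypothesis is
removed from Moon's non-convergence theorem, pointwise convergence becomes
undecidable. The proof uses rock--paper--scissors as a clock and carries out
a reversible computation at the moments when the best response changes.
\end{abstract}

\section{Introduction}

In fictitious play (FP), due to \citet{brown}, each player repeatedly
chooses a best response to the opponent's average past play.
\citet{robinson} proved that in a zero-sum game these averages approach the
set of Nash equilibria (NE). Much later work concerns the speed of approach.
It can be slow under adversarial tie-breaking \citep{dp}, and also in the
absence of ties \citep{wang,alw}.

Less is known about what happens inside the NE set. \citet{moon} showed that
a player's empirical strategy, started outside its equilibrium set, has no
limit if that set has positive measure and contains only fully mixed
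strategies, and no action is strictly dominated. For a fully mixed
equilibrium set of measure zero, the simulations in that paper are
inconclusive. It leaves open the characterization of the games and
initializations for which FP converges to a point.

We start from a complementary question. Suppose the payoffs are integers,
the prior is rational, no tie ever occurs, and FP does converge. What kind of
numbers are the coordinates of the limit? They are rational if the
equilibrium is unique. Must they be rational in general, or algebraic, or at
least computable?

There is one obvious restriction: since FP can be simulated, each coordinate
is the limit of a computable sequence. Our main result
(Theorem~\ref{thm:main}) shows that there is no other. In one fixed game, FP
can be made to follow the limiting behavior of any computable sequence, with
the program for the sequence written in the prior. Consequently FP can
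converge to an uncomputable equilibrium, and it is undecidable whether FP
converges at all. The game and the priors satisfy all of Moon's hypotheses
except positive measure. The characterization problem therefore has no
algorithmic solution, even under the remaining hypotheses.

Learning dynamics are known to perform universal computation in general-sum
games. \citet{afp} proved this for replicator dynamics. \citet{hirota}
obtained uncomputable basin probabilities for replicator dynamics and
multiplicative weights, using, among other tools, a cyclic clock and
reversible counter machines. These works concern whether a trajectory
reaches a target. In zero-sum FP the approach to equilibrium is guaranteed,
so the computation must continue while the duality gap vanishes, and it must
control the long-run frequencies.

The closest constructions for FP are those of \citet{wang} and \citet{alw}.
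We take from them the idea of driving a skew-symmetric game by
rock--paper--scissors; for FP in the many-action version of that game, see
\citet{lpsw}. Our main device is an extra action that interrupts the passage
from one clock action to the next. It applies a piecewise linear map to a
hidden state and leaves the clock undisturbed. These maps are invertible and
preserve a skew form, in line with the Hamiltonian view of FP \citep{ovs}.
We therefore make the computation reversible by recording its history, as in
\citet{bennett} and \citet{morita}.

Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:clock}
presents the device just described. The main theorem is stated in
Section~\ref{sec:main} and proved in Section~\ref{sec:proof}.
Section~\ref{sec:discussion} discusses the hypotheses, play without a prior,
and stopping rules.

\medskip\noindent\textbf{Notation.}
Vectors are boldface, $\be_i$ is a standard basis vector, $\one$ is the
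all-one vector, and $S_n$ is the probability simplex in $\mathbb R^n$. We
write $[\bx]_i$ for a coordinate, $u_+=\max(u,0)$, and $\mathbb I[\cdot]$ for
an indicator. Constants in $O(\cdot)$ and rates in $o(\cdot)$ may depend on
the trajectory. The named constants $B,G,K,M,N,\delta$ do not.

\section{Preliminaries}\label{sec:prelim}

\subsection{Zero-Sum Games and Fictitious Play}

Given an $n\times m$ matrix $A$, Player~1 chooses $\bx\in S_n$ to maximize
$\bx^\top A\by$, and Player~2 chooses $\by\in S_m$ to minimize it. Player~1's
equilibrium set is $\nex$. The duality gap of $(\bx,\by)$ is
$\max_i[A\by]_i-\min_j[A^\top\bx]_j$.

A \emph{prior} is a pair of nonzero nonnegative vectors $\bX(0),\bY(0)$. FP
is the process
\begin{align*}
\bX(k+1)&=\bX(k)+\be_{i_k}, & i_k&\in\arg\max_i\,[A\bY(k)]_i,\\
\bY(k+1)&=\bY(k)+\be_{j_k}, & j_k&\in\arg\min_j\,[A^\top\bX(k)]_j .
\end{align*}
The entries of $A\bY(k)$ and $A^\top\bX(k)$ are called \emph{scores}. The
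empirical strategies $\hat\bx(k),\hat\by(k)$ are $\bX(k),\bY(k)$ normalized
to sum to one. This is the model of \citet{moon}, with prior weights
$\one^\top\bX(0)$ and $\one^\top\bY(0)$.

If $A^\top=-A$ and $\bX(0)=\bY(0)$, both players maximize over the entries of
$A\bX(k)$. They play the same action for as long as the maximizer is unique.

\subsection{Computability}

A real number is \emph{computable} if an algorithm approximates it to any
requested accuracy. It is \emph{limit-computable} if it is the limit of a
computable sequence of rationals. If $\mathcal H\subseteq\{1,2,\dots\}$ is
the halting set, then $\sum_{i\in\mathcal H}4^{-i}$ is limit-computable but
not computable \citep{specker}.

A set is $\Pi^0_3$ if it is defined by a formula $\forall\exists\forall R$
with $R$ decidable. It is $\Pi^0_3$-complete if, in addition, every $\Pi^0_3$
set computably reduces to it. Such a set is undecidable even with an oracle
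for $\mathcal H$.

A \emph{counter machine} is a finite program that increments, decrements and
tests for zero finitely many nonnegative integer counters. Counter machines
compute all partial computable functions \citep{minsky}.

\section{Rock--Paper--Scissors Can Run a Circuit}\label{sec:clock}

\subsection{The Clock}

Let $N\ge8$ be a multiple of $4$. Let $C$ be the skew-symmetric $N\times N$
matrix with $C\be_i=\be_{i+1}-\be_{i-1}$, where indices are taken modulo $N$.
The \emph{clock} has state $\bxi\in\QQ^N$ and scores $\sigma_i=[C\bxi]_i$. At
each step it adds $\be_i$ to $\bxi$, where $i$ has the highest score.

A play of action $i$ raises $\sigma_{i+1}$ by one and lowers $\sigma_{i-1}$
by one. From a suitable start the clock therefore moves in \emph{blocks}
$j=1,2,\dots$, where block $j$ consists of $\tau_j$ plays of action $j$
modulo $N$. We group the blocks, $N$ at a time, into \emph{rounds} numbered
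$s=s_0,s_0+1,\dots$.

\emph{Window} $j$ consists of the second half of block $j$ and the first half
of block $j+1$. Here a step lies in the first half of block $j$ if fewer than
$\tau_j/2$ plays of that block precede it. Window $0$ is the first half of
block $1$.

\begin{lemma}\label{lem:clock}
From any integer $s_0\ge8$ one can compute $\bxi_0\in\QQ^N$ such that the
clock started at $\bxi_0$ moves in blocks as above and meets no tie. If block
$j$ lies in round $s$, the following hold.
\begin{enumerate}
\item[(a)] $Ns/2\le\tau_j\le2Ns$ and $\tau_j=\gamma s+O(1)$, where
$\gamma=N^2/(2N-4)$. All scores in round $s$ are $O(s)$.
\item[(b)] Throughout window $j$, every action other than $j$ and $j+1$
trails the leader by at least $Ns/8$. This also holds for $j=0$, with
$s=s_0$.
\item[(c)] In window $j$, the difference $\Delta=\sigma_{j+1}-\sigma_j$ rises
by one at each step and visits every point of $\ZZ+\frac12$ with
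$|\Delta|\le Ns/8$. It is negative in block $j$ and positive in block $j+1$.
\end{enumerate}
\end{lemma}

The proof is a direct calculation, given in Appendix~\ref{app}.

\subsection{Gates}

Let $Z$ be a finite-dimensional rational vector space with a skew-symmetric
bilinear form $\omega$. For $\bff\in Z$, the \emph{gate} $R_\bff$ is the map
\[
R_\bff(\bz)=\bz+\omega(\bff,\bz)_+\,\bff ,
\]
and $\omega(\bff,\bz)$ is its \emph{input}. A \emph{circuit} is a list
$\bff_1,\dots,\bff_Q$. A \emph{run} starts from a state $\bz_0$ and applies
$R_{\bff_1},\dots,R_{\bff_Q}$, in this order, in each round
$s=s_0,s_0+1,\dots$. Let $u_i(s)$ be the input of gate $i$ in round $s$.

For $B\ge1$, call the run \emph{$B$-regular} if $s_0\ge8$, every input is an
even integer, and $|\omega(\bff_i,\bz)|\le Bs$ for all $i$ and all states
$\bz$ of round $s$, including the first and the last.

Choose the clock size $N>\max(Q,12B)$. We form a game with $N+Q$ actions,
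each represented by a vector $\bv_\alpha\in\QQ^N\times Z$:
\[
\text{clock action } i\le N:\ (\be_i,\zero),\qquad
\text{gate action } i\le Q:\ \bigl(\tfrac12(\be_i+\be_{i+1}),\,\bff_i\bigr).
\]
Its payoff matrix is the skew-symmetric matrix
\begin{equation}\label{eq:core}
[A_0]_{\alpha\alpha'}=\Omega(\bv_\alpha,\bv_{\alpha'}),\qquad
\Omega\bigl((\bxi,\bz),(\bxi',\bz')\bigr)=\bxi^\top C\bxi'+\tfrac14\omega(\bz,\bz').
\end{equation}
If $\sum_\alpha[\bX]_\alpha\bv_\alpha=(\bxi,\bz)$, then
$[A_0\bX]_\alpha=\Omega(\bv_\alpha,(\bxi,\bz))$. In the absence of ties, FP
from a common prior is thus described by the \emph{score process}: at each
step, add to $(\bxi,\bz)$ the vector $\bv_\alpha$ with the highest score. This
process makes sense from any initial state.

\begin{proposition}\label{prop:simulation}
Consider a $B$-regular run from $\bz_0$, and take $\bxi_0$ from
Lemma~\ref{lem:clock}. The score process started at $(\bxi_0,\bz_0)$ meets no
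tie. During the steps that make up round $s$ of the clock, all its scores are
$O(s)$, gate action $i$ is played $u_i(s)_+$ times, and clock action $i$ is
played
\[
\tau_{(s-s_0)N+i}-\tfrac12u_{i-1}(s)_+-\tfrac12u_i(s)_+
\]
times. Here $u_i(s)=0$ for $i\notin\{1,\dots,Q\}$.
\end{proposition}

\begin{proof}
We describe a sequence of plays and check that each play is the unique
maximizer. Begin with the sequence of the clock. In window $j=(s-s_0)N+i$,
with $1\le i\le Q$ and $u=u_i(s)$, substitute gate action $i$ at every step
with $|\Delta|<u/2$.

If $u\le0$, nothing changes. If $u>0$, then $u/2$ is an integer and
$u/2\le Ns/8$. By Lemma~\ref{lem:clock}(c), the substitution replaces the
last $u/2$ plays of block $j$ and the first $u/2$ plays of block $j+1$. The
total increment of $\bxi$ is unchanged, while $\bz$ gains $u\bff_i$. Hence
$\bz$ follows the run, and the play counts are as stated.

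During a substitution, $\bxi$ differs from the state of the clock by
$\lambda(\be_{i+1}-\be_i)$ with $0\le\lambda\le u/4$. Since
\[
C(\be_{i+1}-\be_i)=\be_{i-1}-\be_i-\be_{i+1}+\be_{i+2},
\]
this does not affect $\Delta$, and it changes each clock score by at most
$Bs/4$. Throughout a window, $\bz$ lies on a segment between states of round
$s$, so $|\omega(\bff_l,\bz)|\le Bs$ for all $l$. In particular, all scores
are $O(s)$.

Now take any step of any window $j\equiv i\pmod N$, and let $H$ be the
leading score of the unmodified clock at that step. The better of clock
actions $i$ and $i+1$ scores at least $H-Bs/4$. Apart from these two and gate
action $i$, every action puts weight at least $\frac12$ on the trailing clock
actions of Lemma~\ref{lem:clock}(b). Its score is therefore at most
\[
H-\frac{Ns}{16}+\frac{Bs}4+\frac{Bs}4<H-\frac{Bs}4 .
\]

It remains to compare the three contenders, or two if there is no gate $i$.
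The sign of $\Delta$ decides between the clock actions. Since
$\omega(\bff_i,\bff_i)=0$, we have $\omega(\bff_i,\bz)=u$ throughout the
window. Gate action $i$ then scores
\[
\tfrac12(\sigma_i+\sigma_{i+1})+\tfrac14u
=\max(\sigma_i,\sigma_{i+1})+\tfrac12\bigl(\tfrac12u-|\Delta|\bigr).
\]
It wins exactly when $|\Delta|<u/2$. It never ties, because $u/2\in\ZZ$ and
$\Delta\notin\ZZ$.
\end{proof}

\section{Fictitious Play Can Converge to an Uncomputable Point}\label{sec:main}

Consider the following conditions on a zero-sum game.
\begin{itemize}
\item[(A0)] No action of either player is strictly dominated.
\item[(A1)] $\nex$ has positive $(n-1)$-dimensional measure.
\item[(A2)] Every strategy in $\nex$ is fully mixed.
\end{itemize}
The theorem of \citet{moon} states that if all three hold and
$\hat\bx(0)\notin\nex$, then $\hat\bx(k)$ does not converge, whatever the
tie-breaking rule. Without (A1), the limiting behavior can be programmed.

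\begin{theorem}\label{thm:main}
There are an integer matrix $A$ satisfying (A0) and (A2), and distinct
rational points $\bx^0,\bx^1\in\nex$, with the following property. Write
$\bx^\theta=(1-\theta)\bx^0+\theta\bx^1$. From any program that computes an
infinite sequence $(\eta_j)$ of rationals in $[0,1]$, one can compute a
rational prior with $\hat\bx(0)\notin\nex$ such that
\begin{enumerate}
\item[(i)] both players have a unique best response at every step;
\item[(ii)] the duality gap of $(\hat\bx(k),\hat\by(k))$ is $O(k^{-1/2})$;
\item[(iii)] the set of limit points of $\hat\bx(k)$ is
$\{\bx^\theta:\liminf_j\eta_j\le\theta\le\limsup_j\eta_j\}$.
\end{enumerate}
Statements (i)--(iii) also hold for all real priors sufficiently close to
this one.
\end{theorem}

For the two corollaries, fix this game and any computable deterministic
tie-breaking rule. The rule serves only to define FP from an arbitrary
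rational prior. The proofs are in Appendix~\ref{app}.

\begin{corollary}\label{cor:limits}
Let $\theta\in[0,1]$. There is a rational prior with
$\hat\bx(k)\to\bx^\theta$ if and only if $\theta$ is limit-computable. In
particular, FP can converge, without ties, to an equilibrium with an
uncomputable coordinate.
\end{corollary}

\begin{corollary}\label{cor:undecidable}
The set of rational priors from which $\hat\bx(k)$ converges is
$\Pi^0_3$-complete. Hardness holds already for priors with
$\hat\bx(0)\notin\nex$ from which no tie occurs.
\end{corollary}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We build one circuit that executes every program, and we apply
Proposition~\ref{prop:simulation}. A round has length of order $s$, so
registers of size $o(s)$ do not affect the long-run frequencies. The
computation takes place in such registers, and only its output grows
linearly. We also arrange that every gate has a large positive input in at
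least one round out of four. This will allow us to impose (A2).

The first step replaces rationals by bits. It is a form of the relation
between limit-computable reals and densities of computable sets \citep{js},
and it is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:bits}
From a program for $(\eta_j)$ one can compute a program for a binary sequence
$(\beta_t)$ whose averages $(\beta_1+\dots+\beta_t)/t$ have the set of limit
points $[\liminf\eta_j,\limsup\eta_j]$.
\end{lemma}

From now on, a \emph{program} is an integer $e\ge1$ that codes an algorithm
for an infinite binary sequence $(\beta_t)$.

\subsection{A Reversible Counter Process}

A \emph{test} is an equation $\ell(\bg)=0$, where $\ell$ is an affine
function with integer coefficients. Given a finite list of tests, the
\emph{pattern} of $\bg$ is the set of tests that $\bg$ satisfies. A sequence
$\rho(t)$ is \emph{slowly varying} if
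$\max_{\varepsilon t\le t'\le t}|\rho(t')-\rho(t)|\to0$ for every
$\varepsilon\in(0,1)$.

\begin{lemma}\label{lem:process}
There are a finite list of tests and two maps $F^+,F^-$ from patterns to
integer vectors with the following property. For every program $e$ there are
integer vectors $\bg(0),\bg(1),\dots$ and numbers $\rho(t)\in[0,1]$ such that
\begin{enumerate}
\item[(a)] $\bg(0)$ is computable from $e$, $\|\bg(0)\|_\infty\le e$, and
\[
\bg(t+1)-\bg(t)=F^+(\text{pattern of }\bg(t))=F^-(\text{pattern of }\bg(t+1));
\]
\item[(b)] $\rho$ is slowly varying and has the same limit points as the
averages of $(\beta_t)$;
\item[(c)] one coordinate $\chi$ of $\bg$ appears in no test and satisfies
$\chi(t)=\rho(t)\,t+o(t)$, while every other coordinate is $o(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a counter machine that, given $e$, computes $\beta_1,\beta_2,\dots$ in
turn. It has two special counters $a_0,a_1$, initially $1$. It increments
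$a_{\beta_t}$ after finding $\beta_t$, and otherwise leaves them alone. Its
configuration $\bc$ lists the instruction number, initially $0$, and the
counters. Each move adds to $\bc$ one of finitely many vectors
$\bm_1,\dots,\bm_{K-1}$, where $K\ge2$. The choice is determined by finitely
many tests.

The vector $\bg$ consists of $\bc$, a flag $\phi\in\{0,1\}$, history counters
$h_0,h_1$, a phase $\psi\in\{1,2,3,4\}$, a pointer $q$, and the output
$\chi$. Initially $\phi=h_0=h_1=\chi=0$ and $\psi=q=1$. Let $\rho(t)$ be the
value of $a_1/(a_0+a_1)$ at time $t$.

\medskip\noindent\textbf{Step 1 (the rule).}
Each step first increments $\chi$ if $\psi\in\{1,2\}$. Then, if $(\psi,q)$ is
one of $(1,a_1)$, $(2,1)$, $(3,a_0)$, $(4,1)$, the phase advances cyclically
and $q$ stays fixed. Otherwise $q$ rises by one in phases $1$ and $3$, and
falls by one in phases $2$ and $4$. A \emph{sweep} through the four phases
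takes $2(a_0+a_1)$ steps and adds $2a_1$ to $\chi$.

The step from phase $4$ to phase $1$ also performs one of two operations.
\begin{itemize}
\item If $h_\phi>0$, it makes a \emph{transfer}: subtract $1$ from $h_\phi$
and add $K$ to $h_{1-\phi}$.
\item If $h_\phi=0$, it makes a \emph{move}: add the machine's next vector
$\bm_j$ to $\bc$, add $j$ to $h_\phi$, and then replace $\phi$ by $1-\phi$.
\end{itemize}

\noindent\textbf{Step 2 (reversibility).}
Finitely many tests on the state before a step determine its increment. The
same is true of the state after the step. Indeed, the step changed the phase
exactly when the new pair $(\psi,q)$ is one of $(1,1)$, $(2,a_1)$, $(3,1)$,
$(4,a_0)$. This determines the increments of $\psi$, $q$ and $\chi$. If the
new pair is $(1,1)$, then $h_{1-\phi}\ge K$ after a transfer, whereas
$h_{1-\phi}=j<K$ after a move by $\bm_j$. None of these tests involves
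$\chi$. This proves (a).

\medskip\noindent\textbf{Step 3 (growth).}
Let $\nu_l$ be the value of $h_\phi$ just after move $l\ge1$. The resulting
configuration lasts for $\nu_l+1$ sweeps, and $\nu_{l+1}\ge K\nu_l+1$. Sweep
lengths never decrease. Hence, from $l=1$ on, each configuration lasts at
least twice as long as the one before.

It follows that there are $O(\log t)$ moves up to time $t$, and a bounded
number in $[\varepsilon t,t]$ for fixed $\varepsilon$. A move changes $\rho$
by at most $1/(a_0+a_1)$, which tends to zero, so $\rho$ is slowly varying.
It runs through the values $(1+\beta_1+\dots+\beta_j)/(j+2)$ in order, which
proves (b).

The sweep in progress at time $t$ has length $O(\log t)$. Therefore
\[
\chi(t)=\sum_{t'<t}\rho(t')+O(\log t)=\rho(t)\,t+o(t).
\]
Both $\bc$ and $q$ are $O(\log t)$. The history counters grow by at most $K$
per sweep, and sweep lengths tend to infinity, so these counters are $o(t)$.
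This proves (c).
\end{proof}

\subsection{From Counters to Gates and Shears}

Let $Z_0=\QQ^d\times\QQ^d$, with
$\omega((\br,\bp),(\br',\bp'))=\bp^\top\br'-\br^\top\bp'$. The coordinates of
$\br$ are called \emph{registers}. Besides gates, we temporarily allow the
linear \emph{shears}
\[
L_\bff(\bz)=\bz+\omega(\bff,\bz)\,\bff ,
\]
whose input is again $\omega(\bff,\bz)$.

Suppose $\omega(\bff,\bff')=1$. In the basis $\bff,\bff'$ of their span,
$L_\bff L_{\bff'}$ has the matrix
$\left(\begin{smallmatrix}0&1\\-1&1\end{smallmatrix}\right)$, of order $6$.
It fixes the $\omega$-orthogonal complement pointwise. Hence
\begin{equation}\label{eq:inverse}
(L_\bff L_{\bff'})^6=(L_{\bff'}L_\bff)^6=\mathrm{id},\qquad
L_\bff^{-1}=L_{\bff'}(L_\bff L_{\bff'})^5 .
\end{equation}

\begin{lemma}\label{lem:word}
There are positive integers $d,G$ and a finite list of gates and shears on
$Z_0$, with integer vectors, such that the vectors of the shears span $Z_0$
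and the following holds. For every program $e$, apply the list once in each
round $s\ge s_0:=8e$, starting from a suitable integer state computable from
$e$. Then:
\begin{enumerate}
\item[(a)] All inputs and all coordinates of states in round $s$ are integers
of absolute value at most $Gs$.
\item[(b)] Among any four consecutive rounds, each gate has a round $s$ in
which its input is at least $s$.
\item[(c)] There is a slowly varying sequence $\theta_s\in[0,1]$, with the
same limit points as $\rho$, such that each input in round $s$ equals
\begin{equation}\label{eq:asymptotic}
(\kappa+\kappa'\theta_s)\,s+o(s).
\end{equation}
The rationals $\kappa,\kappa'$ depend only on the position in the list and on
$s\bmod4$. Every gate has $\kappa'=0$, and some shear has $\kappa'=\frac12$
for all four residues.
\end{enumerate}
\end{lemma}

\begin{proof}
The registers are a constant $r_1=1$, the coordinates of $\bg$, two scratch
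registers $D_1,D_2$, and four registers read as complex numbers
$w=w_1+\mathrm iw_2$ and $w'=w_1'+\mathrm iw_2'$. Using $r_1$, we write
affine functions as linear forms. Initially
\[
\bg=\bg(0),\qquad D_1=D_2=0,\qquad w=Ms_0,\qquad w'=1,\qquad \bp=\zero,
\]
where $M$ is chosen below. We first describe a round by instructions of two
types:
\[
\text{(I)}\quad r_i\leftarrow r_i\pm r_j\ \ (i\ne j),\qquad\quad
\text{(II)}\quad r_i\leftarrow r_i\pm\mathbb I[\bell^\top\br+w_2=0].
\]
In (II), $r_i$ is a scratch register or a coordinate of $\bg$, and the
integer form $\bell$ involves none of $r_i,\chi,w,w'$. Integer multiples are
obtained by repeating an instruction.

\medskip\noindent\textbf{Step 1 (one step of the process).}
Suppose $w_2=0$. Code a pattern by the sum of $2^j$ over the indices $j$ of
its tests. Number the vectors in the ranges of $F^+$ and $F^-$. The following
operations use only type (II), with one test of $D_1$ or $D_2$ for each
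possible code or number.
\begin{enumerate}
\item Add the code of the pattern of $\bg$ to $D_1$. Add to $D_2$ the number
of the vector that $F^+$ assigns to the pattern coded by $D_1$. Subtract the
code of the pattern of $\bg$ from $D_1$.
\item Add to $\bg$ the vector numbered $D_2$.
\item Repeat the first operation with $F^-$ in place of $F^+$, now
subtracting from $D_2$.
\end{enumerate}
By Lemma~\ref{lem:process}(a), these operations send $\bg(t)$ to $\bg(t+1)$
and return $D_1,D_2$ to zero.

\medskip\noindent\textbf{Step 2 (idle rounds).}
After these operations, the round performs $w\leftarrow w+Mw'$ and then
multiplies $w$ and $w'$ by $\mathrm i$. This uses only type (I), since
multiplication of $w$ by $\mathrm i$ is the sequence
$w_1\leftarrow w_1-w_2$, $w_2\leftarrow w_2+w_1$, $w_1\leftarrow w_1-w_2$.
Thus round $s$ begins with $w'=\mathrm i^s$ and $w=Ms\,\mathrm i^s$, and
during the operations of Step~1
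\[
w_2=Ms\sin(\pi s/2).
\]

The increments of $\bg$ are bounded and $e\le s$. We can therefore choose an
integer $M$, independent of $e$, such that $|\bell^\top\br|\le(M-2)s$ for
every instruction of type (II) whenever $D_1=D_2=0$ and $\bg=\bg(t)$ with
$t\le s$. In an odd round, $\bell^\top\br+w_2$ then has the sign of $w_2$ and
absolute value at least $2s$, so no instruction of type (II) has any effect.
In an even round, the process makes one step. Round $s$ therefore begins with
$\bg=\bg(t_s)$, where $t_s=\lceil(s-s_0)/2\rceil$. Put $\theta_s=\rho(t_s)$.

\medskip\noindent\textbf{Step 3 (translation into gates and shears).}
We keep $\bp=\zero$ between instructions. For type (I), apply
$L_{(\pm\be_i,\be_j)}$, which gives $(\br\pm r_j\be_i,\,r_j\be_j)$. Then
apply $L^{-1}_{(\zero,\be_j)}$, which clears $\bp$.

For integers $u$ we have $\mathbb I[u=0]=(u+1)_+-2u_++(u-1)_+$. An
instruction of type (II) is thus a sequence of four updates
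$r_i\leftarrow r_i\pm(\bar\bell^\top\br)_+$, where
\[
\bar\bell^\top\br=\bell^\top\br+w_2+c\,r_1,\qquad c\in\{-1,0,1\}.
\]
Put $u=\bar\bell^\top\br$. Since $\bar\bell$ does not involve $r_i$, the
three maps
\[
R_{(\pm\be_i,\bar\bell)},\qquad R_{(\zero,-\bar\bell)},\qquad
L^{-1}_{(\zero,\bar\bell)}
\]
take $(\br,\zero)$ successively to
\[
(\br\pm u_+\be_i,\ u_+\bar\bell),\qquad
(\br\pm u_+\be_i,\ u\bar\bell),\qquad
(\br\pm u_+\be_i,\ \zero).
\]
The inputs of the two gates are $u$ and $-u$.

Each inverse shear above has a vector $\bff$ whose $\bp$-part has some
coordinate $j$ equal to $1$. We expand it into shears by \eqref{eq:inverse},
with $\bff'=(\be_j,\zero)$. Finally, for every register $j$, we append to the
round six repetitions of $L_{(\zero,\be_j)}$ followed by $L_{(\be_j,\zero)}$.
By \eqref{eq:inverse} these have no net effect, and their vectors span $Z_0$.

\medskip\noindent\textbf{Step 4 (estimates).}
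At the start of round $s$, the norm of the state is at most a constant times
$s$, uniformly in $e$. Each gate or shear increases norms by at most a fixed
factor. This gives (a). By Step~2, each quantity $u$ of Step~3 is at least
$s$ when $s\equiv1$ and at most $-s$ when $s\equiv3\pmod4$. This gives (b).

By Lemma~\ref{lem:process}(c), each gate input is
$\pm Ms\sin(\pi s/2)+o(s)$. At the start of round $s$ we have
$\chi=\theta_ss/2+o(s)$ and $w=Ms\,\mathrm i^s$, and all other coordinates
are $o(s)$. The state thus has the form $s(\bz+\theta_s\bz')+o(s)$, with
rational $\bz,\bz'$ depending only on $s\bmod4$. Shears preserve this form by
linearity. Gates preserve it because the leading terms of their inputs do not
involve $\theta_s$. This proves \eqref{eq:asymptotic}. The first appended
shear for the register $\chi$ has input $\chi$, so it has $\kappa'=\frac12$.
\end{proof}

\subsection{From Shears to a Circuit}

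A shear equals $R_{-\bff}R_\bff$, but one of these two gates might be used
only rarely. We instead add a large common term to the inputs.

\begin{proposition}\label{prop:circuit}
There are a constant $B$ and a circuit $\bff_1,\dots,\bff_Q$ whose vectors
span its space $Z$, with the following property. For every program $e$ there
is a $B$-regular run with $s_0=8e$, whose initial state is computable from
$e$, such that
\begin{enumerate}
\item[(a)] among any four consecutive rounds, each gate $i$ has a round $s$
with $u_i(s)\ge s$;
\item[(b)] each $u_i(s)_+$ has the form \eqref{eq:asymptotic}, with rational
coefficients depending only on $i$ and $s\bmod4$, and some gate has
$\kappa'>0$ for all four residues.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $Z=Z_0\oplus\operatorname{span}\{\ba,\bb\}$, where $\omega(\bb,\ba)=1$
and $\ba,\bb$ are $\omega$-orthogonal to $Z_0$. In round $s$ we represent
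$\bz\in Z_0$ by
\[
\bz-W(\ba+\bb),\qquad W=2Gs .
\]
We keep the gates of Lemma~\ref{lem:word}, which act only on $\bz$. A shear
$L_\bff$ with input $u$ is replaced by the following eight gates, shown with
their successive inputs:
\[
\begin{array}{c|cccccccc}
\text{vector}&\ba+\frac12\bff&\ba-\frac12\bff&\bb&\bb&
-\ba+\frac12\bff&-\ba-\frac12\bff&-\bb&-\bb\\[2pt]\hline
\text{input}&W+\frac u2&W-\frac u2&W&W&W+\frac u2&W-\frac u2&W&W
\end{array}
\]
All these inputs are at least $s$, because $|u|\le Gs$. To check the table,
note that after each pair of gates the coefficients of $(\ba,\bb)$ are
\[
(W,-W),\quad(W,W),\quad(-W,W),\quad(-W,-W),
\]
and that the value $\omega(\bff,\cdot)=u$ never changes. The first and third
pairs each add $\frac u2\bff$ to $\bz$. The net effect is $L_\bff$.

To increase $W$, let $\bd=(\zero,G\be_1)\in Z_0$, so that
$\omega(\bd,\bz)=Gr_1=G$. We end the round with eight more gates:
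\[
\begin{array}{c|cccccccc}
\text{vector}&\ba&\ba&\bb+\bd&\bb&-\ba&-\ba&-\bb-\bd&-\bb\\\hline
\text{input}&W&W&W+G&W&W+G&W+G&W+G&W+2G
\end{array}
\]
After each pair, the coefficients of $(\ba,\bb)$ are
\[
(W,-W),\quad(W,W+G),\quad(-W-2G,W+G),\quad(-W-2G,-W-2G).
\]
The two multiples of $\bd$ cancel. Thus $\bz$ is unchanged and $W$ becomes
$2G(s+1)$.

All inputs lie in $\frac12\ZZ$. Gates are positively homogeneous, so
multiplying the initial state by $4$ multiplies every input by $4$ and makes
it an even integer. Lemma~\ref{lem:word}(a) now gives $B$-regularity, with
$B$ independent of $e$. Properties (a) and (b) follow from
Lemma~\ref{lem:word}(b,c) and the two tables. For the retained gates we use
$\kappa'=0$ when taking positive parts. Finally, the vectors of the circuit
include $\ba$, $\bb$, and $\ba+\frac12\bff$ for every shear $L_\bff$, so they
span $Z$.
\end{proof}

\subsection{Long-Run Frequencies}

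Fix this circuit and a clock size $N>\max(Q,12B)$ divisible by $4$. Let $A_0$
be the matrix \eqref{eq:core}, of size $n=N+Q$. For a program $e$, let
$\bP(k)$ count the plays of each action in the first $k$ steps of the score
process of Proposition~\ref{prop:simulation}. Put $\delta=1/(32N^2)$.

\begin{lemma}\label{lem:frequencies}
There are distinct rational $\bx^0,\bx^1\in S_n$ such that, for every
program,
\begin{align}
\bP(k)/k&=\bx^{\theta_s}+o(1)&&\text{when step $k$ lies in round $s$},\label{eq:track}\\
[\bP(k)]_\alpha&\ge2\delta k-s_0&&\text{for all $k$ and all actions $\alpha$}.\label{eq:quota}
\end{align}
Moreover, $A_0\bx^\theta=\zero$ and $\bx^\theta\ge2\delta\one$ for all
$\theta\in[0,1]$.
\end{lemma}

\begin{proof}
If step $k$ lies in round $s$, Lemma~\ref{lem:clock}(a) gives
\begin{equation}\label{eq:time}
k=\tfrac12N\gamma s^2+O(s).
\end{equation}
Let $\bar\kappa_i,\bar\kappa_i'$ be the averages, over the four residues, of
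the coefficients in Proposition~\ref{prop:circuit}(b). Since $\theta_s$ is
bounded and slowly varying,
\[
\sum_{s'\le s}u_i(s')_+=\tfrac12(\bar\kappa_i+\bar\kappa_i'\theta_s)s^2+o(s^2).
\]
Set $\lambda_i(\theta)=(\bar\kappa_i+\bar\kappa_i'\theta)/(N\gamma)$ for
$1\le i\le Q$, and $\lambda_i=0$ otherwise. Let $\bx^\theta$ give weight
$\lambda_i(\theta)$ to gate action $i$, and weight
$\frac1N-\frac12(\lambda_{i-1}(\theta)+\lambda_i(\theta))$ to clock action
$i$. Proposition~\ref{prop:simulation} then yields \eqref{eq:track}. The map
$\theta\mapsto\bx^\theta$ is affine, rational and independent of $e$. It is
not constant, because some $\bar\kappa_i'>0$.

Next, divide the rounds into consecutive groups of four. In a group beginning
with round $s$, every action is played at least $s$ times. For gate actions
this is Proposition~\ref{prop:circuit}(a), and a clock action is played at
least $Ns/2-Bs\ge s$ times in round $s$ alone. This group and the next each
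have at most $8N^2(s+7)\le16N^2s$ steps. Thus the plays of an action in one
group number at least $2\delta$ times the length of the next group. Summing
over the completed groups gives
$[\bP(k)]_\alpha\ge2\delta(k-16N^2s_0)$, which is \eqref{eq:quota}.

The vector $A_0\bP(k)$ is the change in the scores since time $0$, so it is
$O(s)=O(\sqrt k)$. For the constant binary sequences $0$ and $1$,
\eqref{eq:track} shows that $\bP(k)/k$ tends to $\bx^0$ and $\bx^1$,
respectively. Hence these two points lie in $S_n$, are annihilated by $A_0$,
and are at least $2\delta\one$. The same holds on the segment between them.
\end{proof}

\subsection{The Game and the Priors}

We now give Player~2 one more column for each row. These columns will never
be played, but they force Player~1's equilibria to be fully mixed. Choose a
rational $\Gamma$ such that $\Gamma\delta$ exceeds every entry of $A_0$ in
absolute value, and put
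\[
A=\bigl(\,A_0\ \big|\ \Gamma(I-\delta\one\one^\top)\,\bigr).
\]
A positive multiple of $A$ is an integer matrix with the same equilibria and
the same FP trajectories, so it suffices to prove the theorem for $A$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1 (the game).}
The new column indexed by $\alpha$ pays $\Gamma([\bx]_\alpha-\delta)$ against
$\bx$. By Lemma~\ref{lem:frequencies} and skew-symmetry, $\bx^\theta$ earns
$0$ against every old column and a positive amount against every new one.
Against $(\bx^0,\zero)$, every row earns $0$. Thus the value is $0$ and
$\bx^\theta\in\nex$. Every $\bx\in\nex$ satisfies $\bx\ge\delta\one$, which
gives (A2).

Every row is a best response to $(\bx^0,\zero)$, and every old column is a
best response to $\bx^0$. By the choice of $\Gamma$, the new column $\alpha$
is a best response to any row other than $\alpha$. This gives (A0).

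\medskip\noindent\textbf{Step 2 (the prior).}
Given $(\eta_j)$, take the program $e$ from Lemma~\ref{lem:bits} and the
corresponding initial state $(\bxi_0,\bz_0)$. The vectors $\bv_\alpha$ span
$\QQ^N\times Z$. We can therefore compute $\bX^\circ\in\QQ^n$, possibly with
negative entries, such that
$\sum_\alpha[\bX^\circ]_\alpha\bv_\alpha=(\bxi_0,\bz_0)$. Set
\[
\bX(0)=\bX^\circ+\Lambda\bx^0,\qquad \bY(0)=(\bX(0),\zero).
\]
Since $\bx^0\ge2\delta\one$, we can compute an integer $\Lambda$ so large
that $\bX(0)$ is positive and
\begin{equation}\label{eq:prior}
[\bX(0)]_\alpha-\delta\,\one^\top\bX(0)>s_0\qquad\text{for all }\alpha .
\end{equation}
Because $A_0\bx^0=\zero$, the entries of $A_0\bX(0)$ are the initial scores
of the score process. They have a unique maximum and their $\bx^0$-average is
zero, so the maximum is positive. Hence $\hat\bx(0)$ earns a negative payoff
against some old column, and $\hat\bx(0)\notin\nex$.

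\medskip\noindent\textbf{Step 3 (the trajectory).}
We show by induction that $\bX(k)=\bX(0)+\bP(k)$ and
$\bY(k)=(\bX(k),\zero)$. Assume this at time $k$. Player~1's scores are
$A_0\bX(k)$. Player~2's scores on the old columns are $-A_0\bX(k)$, and their
minimum is at most zero because their $\bx^0$-average is zero. By
\eqref{eq:quota} and \eqref{eq:prior}, the new columns have scores
\[
\Gamma\bigl([\bX(k)]_\alpha-\delta\,\one^\top\bX(k)\bigr)>\Gamma\delta k\ge0 .
\]
Both players therefore have the next action of the score process as their
unique best response. This completes the induction and proves (i).

The duality gap is $2\max_\alpha[A_0\bX(k)]_\alpha/\one^\top\bX(k)=O(s/k)$,
so \eqref{eq:time} gives (ii). By \eqref{eq:track},
$\hat\bx(k)=\bx^{\theta_s}+o(1)$. By Lemmas~\ref{lem:bits},
\ref{lem:process} and~\ref{lem:word}, the limit points of $\theta_s$ form the
interval $[\liminf\eta_j,\limsup\eta_j]$. This proves (iii).

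\medskip\noindent\textbf{Step 4 (nearby priors).}
All scores along the trajectory are rationals with a common denominator.
Each best response thus wins by a margin bounded away from zero. For a fixed
sequence of plays, a small change in the prior shifts each score by a small
amount independent of $k$. The plays therefore remain the same, and
(i)--(iii) persist.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{The Role of the Hypotheses}

Taking $(\eta_j)$ constant in Theorem~\ref{thm:main} shows that (A1) in
Moon's theorem cannot be weakened to the requirement that $\nex$ have more
than one point. Some degeneracy is unavoidable in our result, since a unique
equilibrium of an integer game is rational and FP converges to it. Asymmetry
between the players is used only to secure (A2): statements (i)--(iii) already
hold in the symmetric game $A_0$, from the common prior $\bX(0)$.

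The prior can also be dispensed with, by the set-up action of \citet{wang}.
For a prior from Theorem~\ref{thm:main}, consider
\[
\begin{pmatrix}0&\bX(0)^\top A-c\one^\top\\ A\bY(0)+c\one&A\end{pmatrix},
\]
where the integer $c>0$ is so large that, off the corner, the new row is
negative and the new column is positive. Suppose both players start with no
prior and open with the new action, as they do under lowest-index
tie-breaking. The scores of the old actions are then those of the original
process, shifted by $c$ for Player~1 and by $-c$ for Player~2. Since $A$ has
value $0$, Player~1 always has an old action scoring at least $c$, while the
new row scores at most $0$. The symmetric statement holds for Player~2. Play
therefore continues exactly as before. Under this tie-breaking rule,
convergence from no prior is thus $\Pi^0_3$-complete over integer matrices of
one fixed size. These bordered matrices do not satisfy (A0).

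\subsection{Stopping When the Limit Exists}

\citet{moon} observes that a player who waits for its empirical strategy to
settle may wait forever. Corollary~\ref{cor:limits} shows that a difficulty
remains when convergence is guaranteed. Take a prior whose limit is
uncomputable. No algorithm can, for every rational $\varepsilon>0$, name even
one time $k$ at which $\hat\bx(k)$ is within $\varepsilon$ of the limit,
because simulating FP up to that time would compute the limit. Knowing the
payoff matrix and the prior does not help. An observer with this knowledge
can nevertheless evaluate the duality gap, which falls below $\varepsilon$
after $O(\varepsilon^{-2})$ steps.

\section{Conclusion}

The equilibrium set of an integer zero-sum game is described by a linear
program, but the equilibrium that fictitious play selects from it may be
uncomputable. Whether a selection occurs at all is as hard to decide as the
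convergence of an arbitrary computable sequence. Both phenomena arise in a
single game, without ties, and on open sets of priors.

Our game contains a universal counter machine and is very large. We have not
tried to reduce its size, and the result does not settle small cases such as
the $3\times4$ example left open by \citet{moon}. It would be interesting to
find the fewest actions that permit an irrational limit without ties, and the
fewest that make convergence undecidable. The continuous-time case also
remains open, since our clock lengthens its blocks only because discrete play
overshoots at each switch.

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
Put $\tau_j=Ns_0/2$ for $1\le j\le N-2$, except that $\tau_2=Ns_0/2+N/4$.
Continue by $\tau_{j+N-2}=\tau_j+N/2$. Let $H_j=H_0+j/2$. We claim that, for
a suitable initial state, block $j$ begins with
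\begin{equation}\label{eq:invariant}
\sigma_{j-1}=H_{j-1},\qquad \sigma_j=H_j,\qquad
\sigma_{l+1}=H_{l+1}-\tau_l\quad(j\le l\le j+N-3).
\end{equation}
For the scores prescribed when $j=1$, the sum over odd indices minus the sum
over even indices is
\[
\tfrac12+\sum_{l=1}^{N/2-1}\bigl(\tfrac12-\tau_{2l}+\tau_{2l-1}\bigr)=0 .
\]
Choose the rational $H_0$ so that both sums vanish. The kernel of $C$ is
spanned by the indicator vectors of the odd and the even indices. The range
of the skew-symmetric matrix $C$ is the orthogonal complement of its kernel.
Hence these scores equal $C\bxi_0$ for a rational $\bxi_0$, which can be
computed.

Assume \eqref{eq:invariant}. After $t$ plays of action $j$,
\begin{equation}\label{eq:within}
\sigma_j=H_j,\qquad \sigma_{j-1}=H_j-\tfrac12-t,\qquad
\sigma_{j+1}=H_j+\tfrac12-\tau_j+t .
\end{equation}
Every other score is at most $H_j+N/2-\min_{l>j}\tau_l$, which is less than
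$H_j$. So action $j$ is the unique leader for $0\le t<\tau_j$. At $t=\tau_j$
we obtain \eqref{eq:invariant} for $j+1$, because
$H_{j-1}-\tau_j=H_{j+N-1}-\tau_{j+N-2}$. This proves the claim.

The length $\tau_j$ equals $\frac N2\bigl(s_0+\lfloor(j-1)/(N-2)\rfloor\bigr)$
plus either $0$ or $N/4$. For $(s-s_0)N<j\le(s-s_0+1)N$, this formula and
\eqref{eq:invariant}--\eqref{eq:within} give (a). In particular, block $j$
and all later blocks have length at least $Ns/2$.

In the second half of block $j$, action $j-1$ trails by at least $\tau_j/2$.
In the first half of block $j+1$, action $j+2$ trails by at least
$(\tau_{j+1}-1)/2$. In both halves, the remaining actions other than $j,j+1$
trail by at least $Ns/2-N/2$. Each of these amounts is at least $Ns/8$, which
proves (b), including the case $j=0$. Finally, after $t$ plays of block $j$
we have $\Delta=\frac12-\tau_j+t$, and after $t$ plays of block $j+1$ we have
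$\Delta=\frac12+t$. This proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bits}]
Let $\beta_1=0$, and let
$\beta_t=\lfloor t\eta_j\rfloor-\lfloor(t-1)\eta_j\rfloor\in\{0,1\}$ for
$j!<t\le(j+1)!$. For such $t$ and $j\ge2$,
\[
\frac{\beta_1+\dots+\beta_t}{t}
=\frac{j!}{t}\,\eta_{j-1}+\Bigl(1-\frac{j!}{t}\Bigr)\eta_j+O(1/j).
\]
At $t=(j+1)!$ this is $\eta_j+O(1/j)$. The averages therefore have the same
lower and upper limits as $(\eta_j)$. Their successive differences tend to
zero, so every intermediate value is a limit point.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limits}]
From a rational prior, $\hat\bx(k)$ is a computable sequence of rational
vectors. If it tends to $\bx^\theta$, then a coordinate in which $\bx^0$ and
$\bx^1$ differ shows that $\theta$ is limit-computable. Conversely, if
$\theta$ is limit-computable, truncate an approximating sequence to $[0,1]$
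and apply Theorem~\ref{thm:main}. For the last statement, take
$\theta=\sum_{i\in\mathcal H}4^{-i}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:undecidable}]
The Cauchy criterion expresses convergence by a $\Pi^0_3$ formula. For
hardness, recall that finiteness of a computably enumerable set is
$\Sigma^0_2$-complete \citep[Chapter~IV]{soare}. Every $\Pi^0_3$ set $E$ can
therefore be written as
\[
E=\{a:\text{for every $i$, only finitely many $t$ satisfy }R(a,i,t)\}
\]
with $R$ decidable. Computably enumerate all pairs as $(i_j,t_j)$, without
repetition. Given $a$, let $\eta_{2j}=2^{-i_j}$ if $R(a,i_j,t_j)$ holds, and
let all other terms be $0$.

If $a\in E$, then $\eta_j\to0$. Otherwise $\liminf\eta_j=0<\limsup\eta_j$.
Theorem~\ref{thm:main} thus computes from $a$ a prior, with
$\hat\bx(0)\notin\nex$ and no ties, from which $\hat\bx(k)$ converges exactly
when $a\in E$.
\end{proof}

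\end{document}
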